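# How Far into the Tails Does the Look-Ahead Estimator See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst case accuracy of the look-ahead estimator on rare events, for Markov models with additive Gaussian shocks and a Lipschitz law of motion. Given the Lipschitz constant and the probability of the event, the error is largest for a tail event in the scalar linear model. This holds in every dimension, at every sample size and for every convex loss. It also holds for the stationary estimator when the law of motion is a contraction and the simulated series is stationary. With $n$ draws, the worst expected relative error on events of probability $n^{-\kappa}$ vanishes if and only if $\kappa<1/\rho^2$, where $\rho$ is the one-period autocorrelation of the linear model. In this range, for each fixed model, convergence is almost sure and uniform over all events at least that likely. If the law of motion merely has linear growth we obtain a smaller exponent, which is sharp at finite horizons.

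## 1. Introduction

Economic models are often simulated in order to attach a probability to something unlikely, such as a default or a crash. Sample frequencies are of little use here, since $n$ draws rarely contain an event whose probability is much below $1/n$.

Stachurski (2005) lists this difficulty among his reasons for studying the look-ahead estimator of Henderson and Glynn (2001). His theorems, however, concern $L_1$ and integrated squared errors. An $L_1$ bound of order $n^{-1/2}$ gives no relative accuracy for events rarer than $n^{-1/2}$. So the question remains whether the estimator overcomes the difficulty, and by how much.

We answer this question for models with additive Gaussian shocks. Among Lipschitz models, the log-linear Solow model that Stachurski uses as an illustration turns out to be the exact worst case. At his parameter values, a series of length $n$ asymptotically recovers every stationary probability above $n^{-11}$ with vanishing relative error. The main tool is a version of Borell's rearrangement inequality for whole paths of a nonlinear autoregression.

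## 2. Formulation of the Problem

Let $(X_t)$ be a Markov chain with transition densities $p_t$, and let $\varphi_T$ be the density of $X_T$. The $T$-step look-ahead estimator (TSLA) and the stationary distribution look-ahead estimator (SDLA) are

$$\varphi_T^n(y):=\frac1n\sum_{m=1}^n p_T(X_{T-1}^m,y),\qquad \varphi_\infty^n(y):=\frac1n\sum_{t=1}^n p(X_t,y).$$

The first uses independent copies of $X_{T-1}$. The second uses one path of a time homogeneous chain with stationary density $\varphi_\infty$. We write $\varphi(B)$ for $\int_B\varphi$, and ask when $\varphi_T^n(B)/\varphi_T(B)$ is close to one.

**2.1. The Solow Model.** Let $k_t=sAk_{t-1}^\alpha W_t$, with lognormal shocks and $0<\alpha<1$. In the stationary state, standardized log capital is a Gaussian autoregression with autocorrelation $\alpha$. When it stands at a high level $z$, it typically stood near $\alpha z$ one period earlier. The estimator needs to sample only that earlier position, and $n$ draws extend to about $\sqrt{2\ln n}$. This suggests accuracy up to $z\approx\sqrt{2\ln n}/\alpha$, that is, down to probabilities near $n^{-1/\alpha^2}$.

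The heuristic relies on knowing the law of the past given the future. In a nonlinear model we know neither that law nor the marginals, and an event need not resemble a half-line. We show that these complications can only help.

**2.2. Earlier Work.** Stachurski and Martin (2008) and Braun, Li and Stachurski (2012) prove asymptotic normality of look-ahead estimators in $L_2$. Azaïs, Henry and Péchoux (2026) compare their mean squared error with that of the empirical measure on discrete spaces. These results concern absolute error.

For sums of independent variables, Asmussen (2018) studies the variance of the corresponding conditional Monte Carlo estimator in the tails. Chatterjee and Diaconis (2018) show, for importance sampling, that variance can greatly overstate the required sample size. We know of no earlier sharp threshold for nonlinear models or for arbitrary events.

Our comparison descends from Borell's (1985) inequalities for the Ornstein–Uhlenbeck process. Isaksson and Mossel (2012) and Neeman (2014) treat several jointly Gaussian vectors, and Ledoux (2014) gives two-time versions for reversible diffusions under curvature conditions. The chains below need not be Gaussian, reversible, monotone or time homogeneous.

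The proof of the comparison combines three known devices: the Hessian method of Mossel and Neeman (2015) and Neeman (2014), the Brownian martingales of Eldan (2015), and a gradient estimate of Bakry and Ledoux (1996) in the iterable form used by Bamler (2020). The additional observation is that, along a Markov chain, the resulting drift has a sign for each pair of dates separately.

## 3. The General Model

The state space is $\mathbb R^k$ with Euclidean norm $|\cdot|$, and

$$X_t=g_t(X_{t-1})+W_t,\qquad X_0=x_0,\qquad W_t\ \text{IID } N(0,I),\tag{1}$$

where each $g_t$ is Borel measurable. Any fixed nonsingular shock covariance reduces to this case by a linear change of coordinates. Let $\psi$ be the density of $W_t$, so that $p_t(x,y)=\psi(y-g_t(x))$. Let $\Phi$ be the standard normal distribution function, and let $\gamma$ denote standard Gaussian measure in any dimension.

Fix $\alpha>0$. We use three assumptions, each weaker than the one before.

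**Assumption 3.1.** Each $g_t$ is $\alpha$-Lipschitz.

**Assumption 3.2.** Each $g_t$ is the sum of an $\alpha$-Lipschitz map and a bounded map.

**Assumption 3.3.** For each $t$, $\sup_x\{|g_t(x)|-\alpha|x|\}<\infty$.

The last is essentially the growth condition in Stachurski (2005, Assumption 5.1).

The horizon $T$ ranges over $\{2,3,\dots\}\cup\{\infty\}$. *Whenever $T=\infty$, we assume that $g_t=g$ for all $t$ and that $\alpha<1$.* Assumption 3.3 then gives a geometric drift condition for $1+|x|$, and compact sets are small. By Meyn and Tweedie (1993, Theorem 16.0.1), there is a unique stationary density, it has a finite mean, and for some $C<\infty$ and $\vartheta<1$ the $t$-step kernel satisfies

$$\|P^t(x,\cdot)-\varphi_\infty\|_{TV}\le C(1+|x|)\vartheta^t.\tag{2}$$

The *linear model* is (1) with $g_t(x)=\alpha x$. Each of its coordinates has variance $\nu_t:=\sum_{j=0}^{t-1}\alpha^{2j}$. Let $\xi_t$ be its first coordinate, standardized to be $N(0,1)$. In the stationary version, $\xi_s$ and $\xi_t$ have correlation $\alpha^{|t-s|}$. Set

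$$\rho:=\sqrt{1-1/\nu_T},\qquad \bar\rho:=\sqrt{1-\rho^2}.$$

Thus $\rho$ is the correlation of $\xi_{T-1}$ and $\xi_T$, and $\rho=\alpha$ when $T=\infty$. In that case the subscripts $T-1$ and $T$ refer to consecutive dates of the stationary process.

## 4. Worst Case Errors

Call $\Psi$ *supermodular* if $\Psi(u\vee u')+\Psi(u\wedge u')\ge\Psi(u)+\Psi(u')$. Examples are products of nonnegative coordinates and convex functions of the sum of the coordinates. Our first result says that no observables of a Lipschitz model are more positively dependent than monotone observables of the linear model.

**Theorem 4.1.** *Let Assumption 3.1 hold. Let $f_1,\dots,f_N\colon\mathbb R^k\to[0,1]$ be Borel, and let $f_t^*\colon\mathbb R\to[0,1]$ be nondecreasing, with $f_t^*(\xi_t)$ distributed as $f_t(X_t)$. For every continuous supermodular $\Psi$ on $[0,1]^N$,*

$$\mathbb E\,\Psi(f_1(X_1),\dots,f_N(X_N))\le\mathbb E\,\Psi(f_1^*(\xi_1),\dots,f_N^*(\xi_N)).$$

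*If $g_t=g$ and $\alpha<1$, the same holds for the stationary versions of the two processes.*

For the rest of this section the SDLA is computed from a stationary series. Let $\eta_1,\eta_2,\dots$ be jointly Gaussian $N(0,1)$ variables, independent if $T<\infty$ and with correlations $\alpha^{|t-s|}$ if $T=\infty$. For $\delta\in(0,1)$ put

$$z_\delta:=\Phi^{-1}(1-\delta),\qquad u_\delta(x):=\Phi\Big(\frac{\rho x-z_\delta}{\bar\rho}\Big),\qquad U_n(\delta):=\frac1n\sum_{m=1}^nu_\delta(\eta_m).$$

Since $u_\delta(\xi_{T-1})=\mathbb P\{\xi_T\ge z_\delta\mid\xi_{T-1}\}$, the variable $U_n(\delta)$ has the law of the look-ahead estimate of a half-space of probability $\delta$ in the linear model.

**Theorem 4.2.** *Let Assumption 3.1 hold, let $T\le\infty$, and let $B$ be a Borel set with $\varphi_T(B)=\delta\in(0,1)$. For every $n$ and every convex $\Lambda\colon\mathbb R\to\mathbb R$,*

$$\mathbb E\,\Lambda(\varphi_T^n(B))\le\mathbb E\,\Lambda(U_n(\delta)).$$

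*Equality holds for half-spaces in the linear model.*

**Corollary 4.1.** *Let $c_T:=1$ for $T<\infty$ and $c_\infty:=(1+\alpha)/(1-\alpha)$. Under the same hypotheses,*

$$\mathbb E\Big(\frac{\varphi_T^n(B)}{\varphi_T(B)}-1\Big)^2\le\frac{c_T}{n}\,\delta^{-2\rho^2/(1+\rho^2)}.\tag{3}$$

At $\delta=n^{-\kappa}$, this bound vanishes only for $\kappa<(1+\rho^2)/(2\rho^2)$. The estimator sees further than that. With $\alpha$ and $T$ fixed, define

$$\mathcal R_n(\delta):=\sup\ \mathbb E\Big|\frac{\varphi_T^n(B)}{\varphi_T(B)}-1\Big|.$$

The supremum is over all dimensions, all models satisfying Assumption 3.1, and all $B$ with $\varphi_T(B)=\delta$.

**Theorem 4.3.** *For each $T\le\infty$, as $n\to\infty$,*

$$\sup_{0<\delta<1}\Big|\,\mathcal R_n(\delta)-2\Phi\Big(\frac{\rho z_\delta-\sqrt{2\ln n}}{\bar\rho}\Big)\Big|\to0.$$

*In particular, for $\kappa>0$, $\mathcal R_n(n^{-\kappa})$ tends to $0$, $1$ or $2$ according as $\kappa$ is less than, equal to or greater than $1/\rho^2$.*

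For the SDLA, the serial dependence of the draws thus has no effect on the limiting profile.

## 5. Almost Sure Convergence over Rare Events

By Scheffé's identity, the $L_1$ error is twice the largest absolute error over all events. Its natural counterpart for rare events is

$$D_n(\kappa):=\sup\Big\{\Big|\frac{\varphi_T^n(B)}{\varphi_T(B)}-1\Big|\ :\ B\text{ Borel},\ \varphi_T(B)\ge n^{-\kappa}\Big\},\qquad\kappa>0.$$

Here the event may be chosen after seeing the simulation. In this section the model is fixed, and the SDLA may start from any initial condition.

**Theorem 5.1.** *Let Assumption 3.2 hold and let $T\le\infty$. If $\kappa<1/\rho^2$, then $D_n(\kappa)\to0$ with probability one. For the linear model (started in stationarity if $T=\infty$) and $\kappa\ge1/\rho^2$, convergence to zero fails even in probability.*

Under the growth condition alone the exponent is strictly smaller. Put

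$$\kappa_0:=\begin{cases}\dfrac1{4\rho^2(1-\rho^2)}&\text{if }\rho^2<1/2,\\[2mm]1&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *Let Assumption 3.3 hold and let $T\le\infty$. If $\kappa<\kappa_0$, then $D_n(\kappa)\to0$ with probability one. For each finite $T$, there is a scalar model satisfying Assumption 3.3 for which $D_n(\kappa)$ does not tend to zero in probability for any $\kappa>\kappa_0$.*

At a finite horizon with $\rho^2\ge1/2$, linear growth therefore guarantees no exponent beyond the $1/n$ barrier. We do not claim that $\kappa_0$ is sharp when $T=\infty$.

The point $\rho^2=1/2$ is where the sub-Gaussian tail parameter of $g_T(X_{T-1})$ equals the variance of the shock. Block, Jia, Polyanskiy and Rakhlin (2022) found a transition at the same point for Wasserstein errors of smoothed empirical measures. Our counterexample borrows their use of widely spaced atoms.

## 6. Examples and Applications

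**Example 6.1.** Let $k_t=F(k_{t-1})W_t$ on $(0,\infty)$, with lognormal shocks. Suppose $F$ is positive and differentiable, with elasticity $|kF'(k)/F(k)|\le\alpha$. Then rescaled log capital satisfies Assumption 3.1, and the Solow model attains the bound in Theorem 4.2.

Take $\alpha=0.3$, as in Stachurski (2005). By (3), a stationary series of length $10^4$ estimates any given event of probability $10^{-9}$ with relative root mean square error below $8\%$. The same bound holds for every $0.3$-Lipschitz model (1), in any dimension. The critical exponent is $1/\alpha^2\approx11.1$, whereas (3) alone would give about $6.1$.

**Example 6.2.** Consider the STAR model with Gaussian shocks and

$$g(x)=(\beta_0+\beta_1x)(1-G(x))+(\beta_0'+\beta_1'x)G(x),$$

where $G$ is an increasing logistic function or the indicator of a half-line $[c,\infty)$. The map $g$ may be very steep, or discontinuous. However, it differs by a bounded function from $\beta_1\min\{x,0\}+\beta_1'\max\{x,0\}$. If $\alpha:=\max\{|\beta_1|,|\beta_1'|\}\in(0,1)$, Theorem 5.1 applies to the SDLA for every $\kappa<1/\alpha^2$, however abrupt the change of regime.

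## 7. Proofs

For $\theta>0$, let $\mathcal L(\theta)$ be the class of Borel $v\colon\mathbb R^k\to[0,1]$ with

$$\Phi^{-1}(v(y'))\le\Phi^{-1}(v(y))+|y'-y|/\sqrt\theta\quad\text{for all }y,y'.$$

Let $\mathcal L(0)$ consist of all Borel $v\colon\mathbb R^k\to[0,1]$. Each class is preserved by $v\mapsto v\circ G$ when $G$ is $1$-Lipschitz. Write $Q_sv(y):=\int v(y+\sqrt s\,z)\,\gamma(dz)$. The next lemma is the Euclidean case of Bamler's (2020) gradient estimate, and we include a short proof.

**Lemma 7.1.** *If $v\in\mathcal L(\theta)$ and $s>0$, then $Q_sv\in\mathcal L(\theta+s)$.*

*Proof.* Let $h:=\Phi^{-1}\circ v$ and $A_y:=\{(z,w)\in\mathbb R^k\times\mathbb R:w\le h(y+\sqrt s\,z)\}$. Then $Q_sv(y)=\gamma(A_y)$. Put

$$d:=y'-y,\qquad b:=\frac{(\sqrt s\,d,\,-\sqrt\theta\,|d|)}{\theta+s}.$$

By hypothesis (trivially if $\theta=0$),

$$h(y'+\sqrt s\,z)\le h\Big(y+\sqrt s\,z+\frac{sd}{\theta+s}\Big)+\frac{\sqrt\theta\,|d|}{\theta+s}.$$

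Hence $A_{y'}\subset A_y-b$. The Neyman–Pearson lemma gives $\gamma(A_y-b)\le\Phi(\Phi^{-1}(\gamma(A_y))+|b|)$, and $|b|=|d|/\sqrt{\theta+s}$. □

**Lemma 7.2.** *Let Assumption 3.1 hold. Let $1\le t_1\le\dots\le t_m$, and let $E_i=\{X_{t_i}\in A_i\}$ have probability $\Phi(h_i^0)$. For every supermodular $\Psi$ on $\{0,1\}^m$,*

$$\mathbb E\,\Psi\big((\mathbf 1_{E_i})_i\big)\le\mathbb E\,\Psi\big((\mathbf 1\{\xi_{t_i}\ge-h_i^0\})_i\big).$$

*If $g_t=g$ and $\alpha<1$, the same holds for the stationary versions.*

*Proof.* Events of probability $0$ or $1$ only fix a coordinate of $\Psi$, so assume there are none.

*Step 1: Brownian embedding.* Put $Y_t:=\alpha^{-t}X_t$ and $\tau_t:=\sum_{j=1}^t\alpha^{-2j}$. For a $k$-dimensional Brownian motion $\mathcal W$ we may write

$$Y_t=G_t(Y_{t-1})+\mathcal W(\tau_t)-\mathcal W(\tau_{t-1}),$$

where $G_t(y):=\alpha^{-t}g_t(\alpha^{t-1}y)$ is $1$-Lipschitz. In the linear model $G_t$ is the identity, so $\xi_s$ and $\xi_t$ have correlation $\sqrt{\tau_s/\tau_t}$ for $s\le t$. For $\tau_{t-1}<s\le\tau_t$ define

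$$Y(s):=G_t(Y_{t-1})+\mathcal W(s)-\mathcal W(\tau_{t-1}).$$

Let $M_i(s)$ be the conditional probability of $E_i$ given $\mathcal W$ up to time $s$. It is a continuous martingale. It lies in $(0,1)$ for $s<\tau_{t_i}$, since $A_i$ and its complement have positive Lebesgue measure.

Between consecutive $\tau_t$ we have $M_i(s)=v_s(Y(s))$, where $v_s$ solves the backward heat equation. The function $v_s$ is obtained from an indicator by composing with maps $G_t$ and applying operators $Q$ whose times sum to $\tau_{t_i}-s$. By Lemma 7.1, $v_s\in\mathcal L(\tau_{t_i}-s)$. Itô's formula then gives

$$dM_i=\Phi'(\Phi^{-1}(M_i))\,a_i\cdot d\mathcal W,\qquad|a_i(s)|^2\le\frac1{\tau_{t_i}-s},$$

where $a_i(s)=\nabla(\Phi^{-1}\circ v_s)(Y(s))$.

Choose $0<\sigma_1<\dots<\sigma_m$ with $\sigma_i<\tau_{t_i}$, and stop $M_i$ at $\sigma_i$. Then

$$|a_i(s)|^2\le\frac1{\sigma_i-s}\quad(s<\sigma_i),\qquad a_i(s)=0\quad(s>\sigma_i).\tag{4}$$

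*Step 2: The Gaussian value function.* For a positive definite correlation matrix $R$ and $\zeta\sim N(0,R)$, put $K(h,R):=\mathbb E\,\Psi((\mathbf 1\{\zeta_i\le h_i\})_i)$. This function is smooth. Subscripts on $K$ denote derivatives in $h$.

For $i\ne j$, the derivative $K_{ij}$ is the density of $(\zeta_i,\zeta_j)$ at $(h_i,h_j)$ times a conditional expectation of the mixed second difference of $\Psi$. Hence $K_{ij}\ge0$. Plackett's (1954) identity states that $\partial K/\partial R_{ij}=K_{ij}$, where $R_{ij}$ and $R_{ji}$ vary together.

Conditioning on $\zeta_i$ shows that $K_i/\Phi'(h_i)$ depends on $h$ only through $(h_j-R_{ij}h_i)_{j\ne i}$. Differentiating in $h_i$ gives

$$K_{ii}+h_iK_i=-\sum_{j\ne i}R_{ij}K_{ij}.$$

Let $J(x,R):=K(h,R)$ with $h_i=\Phi^{-1}(x_i)$. Its second derivatives in $x$ therefore satisfy

$$\Phi'(h_i)\Phi'(h_j)J_{ij}=K_{ij}\quad(i\ne j),\qquad\Phi'(h_i)^2J_{ii}=-\sum_{j\ne i}R_{ij}K_{ij}.$$

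*Step 3: A supermartingale.* Define a correlation matrix $R(s)$ by setting, for $i<j$,

$$R_{ij}(s):=\sqrt{\frac{\sigma_i-s}{\sigma_j-s}}\quad(s<\sigma_i),\qquad R_{ij}(s):=0\quad(s\ge\sigma_i).$$

It consists of an identity block and the correlation matrix of a Brownian motion at distinct positive times, so it is positive definite. Its entries are absolutely continuous in $s$. By Itô's formula, $J(M(s),R(s))$ is a local martingale plus the time integral of

$$\sum_{i<j}K_{ij}\Big[R_{ij}'+a_i\cdot a_j-\tfrac12R_{ij}\big(|a_i|^2+|a_j|^2\big)\Big].$$

For $s>\sigma_i$ the bracket vanishes. For $s<\sigma_i$, write $r:=R_{ij}(s)$. Then $R_{ij}'=-(1-r^2)/(2r(\sigma_j-s))$, so the bracket equals

$$-\frac{|ra_i-a_j|^2}{2r}-\frac{1-r^2}{2r}\Big(\frac1{\sigma_j-s}-|a_j|^2\Big).$$

This is nonpositive by (4). Since $J$ is bounded, $J(M(s),R(s))$ is a supermartingale on $[0,\sigma_m]$.

*Step 4: Limits.* We have $R(\sigma_m)=I$, and $J(\cdot,I)$ is the multi-affine extension $\tilde\Psi$ of $\Psi$. Hence

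$$\mathbb E\,\tilde\Psi\big((M_i(\sigma_i))_i\big)\le K(h^0,R(0)).$$

Let $\sigma_i\to\tau_{t_i}$ for all $i$. Then $M_i(\sigma_i)\to\mathbf 1_{E_i}$, and $R(0)$ tends to the correlation matrix of $(-\xi_{t_i})_i$. The hyperplanes $\{\zeta_i=h_i^0\}$ are null under the limiting law, so both sides converge and the inequality follows.

For the stationary statement, apply the inequality at dates $t_i+b$ and let $b\to\infty$. The left side and the thresholds converge by (2), and the correlations tend to $\alpha^{|t_i-t_j|}$. □

*Proof of Theorem 4.1.* By uniform continuity of $\Psi$, it suffices to treat $f_t$ with values in a grid $\{0,1/\ell,\dots,1\}$. Adding $C\sum_tu_t^2$ to $\Psi(u)$ changes both sides by the same amount. For large $C$, it makes all second differences on the grid nonnegative, pure as well as mixed.

Now write $f_t=\ell^{-1}\sum_{j=1}^\ell\mathbf 1\{f_t\ge j/\ell\}$. The modified $\Psi$ is a supermodular function of these $N\ell$ indicators. Each set $\{f_t^*\ge j/\ell\}$ is an upper half-line (possibly trivial) with the matching probability, so Lemma 7.2 applies. □

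*Proof of Theorem 4.2.* Let $f(x):=\int_Bp_T(x,y)\,dy$. Let $f^*$ be nondecreasing, with $f^*(\xi_{T-1})$ distributed as $f(X_{T-1})$. Then

$$\mathbb E\,\Lambda(\varphi_T^n(B))\le\mathbb E\,\Lambda\Big(\frac1n\sum_{m=1}^nf^*(\eta_m)\Big).\tag{5}$$

For $T<\infty$ this is an equality. For $T=\infty$ it follows from Theorem 4.1.

Fix $c\in\mathbb R$. Since $X_{T-1}$ has a density, there is a set $A$ with $\mathbb P\{X_{T-1}\in A\}=\Phi(-c)$ and $\inf_Af\ge\sup_{A^c}f$. By Lemma 7.2,

$$\int_c^\infty f^*d\gamma=\mathbb P\{X_{T-1}\in A,\,X_T\in B\}\le\mathbb P\{\xi_{T-1}\ge c,\,\xi_T\ge z_\delta\}=\int_c^\infty u_\delta\,d\gamma.$$

Both $f^*$ and $u_\delta$ have integral $\delta$. Therefore

$$\int(u_\delta-f^*)\,w\,d\gamma\ge0\quad\text{for every bounded nondecreasing }w.\tag{6}$$

We now replace $f^*$ by $u_\delta$ in (5), one summand at a time. This step is an instance of the common copula comparison of Müller and Scarsini (2001). Let $V$ and $V'$ be the averages before and after the $m$-th replacement. With $\Lambda'$ the right derivative,

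$$\Lambda(V')-\Lambda(V)\ge n^{-1}\Lambda'(V)\,(u_\delta-f^*)(\eta_m).$$

Each $\eta_j$ is a nonnegative multiple of $\eta_m$ plus a remainder, and the remainders are jointly independent of $\eta_m$. Also, $V$ is nondecreasing in every $\eta_j$. So $w(x):=\mathbb E[\Lambda'(V)\mid\eta_m=x]$ is bounded and nondecreasing, and (6) gives $\mathbb E\Lambda(V')\ge\mathbb E\Lambda(V)$. After $n$ replacements we reach $U_n(\delta)$. □

*Proof of Corollary 4.1.* Nelson's (1973) inequality states that $\|\mathbb E[h(\xi_T)\mid\xi_{T-1}]\|_q\le\|h(\xi_T)\|_{1+\rho^2(q-1)}$ for $q>1$. In particular,

$$\mathbb E\,u_\delta(\eta_1)^q\le\delta^{\,q/(1+\rho^2(q-1))}.\tag{7}$$

When $T=\infty$, the Hermite expansion of $h\in L_2(\gamma)$ gives $\operatorname{Cov}(h(\eta_s),h(\eta_t))\le\alpha^{|t-s|}\operatorname{Var}h(\eta_1)$. Hence, for all $T$,

$$\operatorname{Var}\Big(\frac1n\sum_{m=1}^nh(\eta_m)\Big)\le\frac{c_T}n\,\mathbb E\,h(\eta_1)^2.\tag{8}$$

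Apply Theorem 4.2 with $\Lambda(x)=(x/\delta-1)^2$, then (8), then (7) with $q=2$. □

*Proof of Theorem 4.3.* By Theorem 4.2, $\mathcal R_n(\delta)=\mathbb E|U_n(\delta)/\delta-1|$. We use a truncation familiar from sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005).

Put $a_n:=\sqrt{2\ln n}$. It suffices to show that $\mathcal R_n(\delta_n)\to2\Phi(c)$ along any subsequence on which $z_n:=z_{\delta_n}$ converges in $[-\infty,\infty]$ and $(\rho z_n-a_n)/\bar\rho\to c\in[-\infty,\infty]$. If $z_n$ is bounded above, then $c=-\infty$ and (3) gives the claim. So let $z_n\to\infty$.

Put $F:=u_{\delta_n}/\delta_n$, which is nondecreasing with $\int F\,d\gamma=1$. Write $\xi_{T-1}=\rho\xi_T+\bar\rho\zeta$, with $\zeta$ standard normal and independent of $\xi_T$. Given $\xi_T\ge z_n$, the overshoot $\xi_T-z_n$ tends to zero in probability. So for each $x\in\mathbb R$,

$$\int_{-\infty}^{a_n+x}F\,d\gamma=\mathbb P\{\xi_{T-1}\le a_n+x\mid\xi_T\ge z_n\}\to\Phi(x/\bar\rho-c).$$

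Fix $\varepsilon>0$ and split $n^{-1}\sum_mF(\eta_m)$ into three parts.

- The terms with $\eta_m>a_n$ are absent with probability at least $1-n\Phi(-a_n)$, which tends to one.
- The terms with $a_n-\varepsilon<\eta_m\le a_n$ contribute a nonnegative amount whose limiting mean is at most $\varepsilon/\bar\rho$.
- On the remaining terms, $F\le F(a_n-\varepsilon)\le1/\Phi(\varepsilon-a_n)=o(n)$. By (8) their contribution has vanishing variance, so it tends in probability to $\Phi(-c-\varepsilon/\bar\rho)$.

Since $\varepsilon$ is arbitrary,

$$U_n(\delta_n)/\delta_n\to\Phi(-c)\quad\text{in probability.}\tag{9}$$

The ratio is nonnegative with mean one, so $\mathcal R_n(\delta_n)=2\,\mathbb E(1-U_n(\delta_n)/\delta_n)^+\to2\Phi(c)$. The last assertion follows because $z_\delta=\sqrt{2\ln(1/\delta)}+o(1)$ as $\delta\to0$. □

For the results of Section 5, drop the subscript $T$ from $\varphi_T$ and $\varphi_T^n$, and put

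$$Z:=g_T(X_{T-1}),\qquad F_y:=\frac{\psi(y-Z)}{\varphi(y)},\qquad\lambda:=\nu_T-1=\frac{\rho^2}{1-\rho^2}.$$

Note that $\mathbb EF_y=1$. Constants $C$ may depend on the model and on fixed parameters, but not on $y$ or the sample size.

When $T=\infty$ we work with the two-sided stationary chain, dated so that $Z=g(X_{-1})$, and read $W_{T-j}$ as $W_{-j}$. This loses nothing for almost sure statements. Indeed, $\varphi>0$ everywhere and $X_1$ always has a density, so the law of $(X_t)_{t\ge1}$ under any initial condition is absolutely continuous with respect to its stationary law.

Iterating Assumption 3.3 gives $|Z|\le C+\sum_{1\le j<T}\alpha^j|W_{T-j}|$. The sum has finite mean and is a $\sqrt\lambda$-Lipschitz function of the shocks. By Gaussian concentration,

$$\mathbb P\{|Z|>C+r\}\le e^{-r^2/(2\lambda)},\qquad r\ge0.\tag{10}$$

**Lemma 7.3.** *Let Assumption 3.3 hold. Suppose that for some $q\in(1,2]$ and $s>0$,*

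$$\mathbb EF_y^q\le C\varphi(y)^{-s(q-1)}\quad\text{for all }y.\tag{11}$$

*Then $D_n(\kappa)\to0$ with probability one for every $\kappa<1/s$.*

*Proof.* Write $\varphi^n(y)=n^{-1}\sum_{m\le n}\psi(y-Z_m)$, where each $Z_m$ is distributed as $Z$. Fix $\kappa'\in(\kappa,1/s)$ and $\varepsilon\in(0,1)$. Let $N$ run through large powers of two, let $N\le n\le2N$, and set $\Gamma_N:=\{\varphi\ge(2N)^{-\kappa'}\}$.

By (10), we can choose $r_N=A\sqrt{\ln N}$ with $A$ so large that each of

$$\mathbb P\{|Z|>r_N/2\},\qquad\mathbb P\{|W_1|>r_N/2\},\qquad\sup_{|w|>r_N/2}\psi(w)$$

is at most $N^{-2-\kappa'}$. Then $\Gamma_N$ lies in the ball $\{|y|\le r_N\}$, and

$$\varphi(\Gamma_N^c)\le Cr_N^kN^{-\kappa'}.\tag{12}$$

*A single point.* Fix $y\in\Gamma_N$. Split $\{1,\dots,2N\}$ into residue classes modulo $\ell:=\lceil A'\ln N\rceil$. For $T<\infty$ the draws are independent. For $T=\infty$, (2) and the Markov property show that the law of the draws in each class is within $CN\vartheta^\ell$ of the IID law in total variation. This is at most $N^{-2}$ when $A'$ is large.

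If $|\varphi^n(y)/\varphi(y)-1|>\varepsilon$ for some $n\in[N,2N]$, then in some class a partial sum of the variables $\psi(y-Z_m)/\varphi(y)-1$ exceeds $\varepsilon N/\ell$ in absolute value. For independent centered variables and $q\in[1,2]$, von Bahr and Esseen (1965) give $\mathbb E|\sum V_m|^q\le2\sum\mathbb E|V_m|^q$. Together with Doob's maximal inequality and (11), this bounds the probability of the event by

$$C\ell\Big(\frac{\ell}{N}\Big)^qN^{1+\kappa's(q-1)}+\ell N^{-2}\le C\ell^3N^{-(q-1)(1-\kappa's)}.\tag{13}$$

*All points of $\Gamma_N$.* Take an $(\varepsilon/r_N)$-net of $\Gamma_N$, contained in $\Gamma_N$, with $O((\ln N)^k)$ points. By (13) and the Borel–Cantelli lemma, almost surely for large $N$ we have $|\varphi^n/\varphi-1|\le\varepsilon$ on the net for all $n\in[N,2N]$. Likewise, eventually $\max_{m\le2N}|Z_m|\le r_N$.

For $|z|\le r_N$, the function $\ln\psi(\cdot-z)$ is $2r_N$-Lipschitz on the ball. The same is then true of $\ln\varphi^n$, and of the logarithm of $y\mapsto\mathbb E[\psi(y-Z);|Z|\le r_N]$. The latter function equals $(1+o(1))\varphi$ uniformly on $\Gamma_N$. So $\ln(\varphi^n/\varphi)$ changes by at most $4\varepsilon+o(1)$ between a point of $\Gamma_N$ and the nearest net point. As $\varepsilon$ is arbitrary,

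$$\Delta_N:=\max_{N\le n\le2N}\,\sup_{\Gamma_N}|\varphi^n/\varphi-1|\to0\quad\text{almost surely.}$$

*Events.* Since $\varphi^n\le2\varphi^{2N}$, splitting $B$ along $\Gamma_N$ gives

$$D_n(\kappa)\le\Delta_N+(2N)^\kappa\big[\varphi(\Gamma_N^c)+2\varphi^{2N}(\Gamma_N^c)\big].$$

By (12) and unbiasedness, the expectation of the last term is summable over powers of two. That term therefore tends to zero almost surely. □

*Proof of Theorem 5.1.* Drive the Lipschitz parts of the $g_t$ with the same shocks, and let $\bar Z$ and $\bar\varphi$ be the resulting analogues of $Z$ and $\varphi$. When $T=\infty$, use the stationary solution obtained by backward iteration of the contraction. The two paths satisfy $|X_t-\bar X_t|\le\alpha|X_{t-1}-\bar X_{t-1}|+C$. Hence $|Z-\bar Z|\le b$ almost surely for some constant $b$.

We use two elementary bounds:

$$\psi(x)\le C\int_{|w|\le1}\psi(x+w)\,dw,\qquad\sup_{|w|\le2b+1}\psi(x+w)\le C_\varepsilon\,\psi(x)^{1-\varepsilon}\quad(0<\varepsilon<1).$$

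The first follows by pairing $w$ with $-w$, and the second from $2|x\cdot w|\le\varepsilon|x|^2+|w|^2/\varepsilon$. If $B$ is the ball of radius $b+1$ around $y$, they give

$$C^{-1}\psi(y-Z)\le\int_B\psi(y'-\bar Z)\,dy'\le C\psi(y-Z)^{1-\varepsilon}.$$

The right inequality and Jensen's inequality yield $\bar\varphi(B)\le C\varphi(y)^{1-\varepsilon}$. Let $q\in(1,2)$ and $q':=1+\rho^2(q-1)$. The left inequality, Theorem 4.2 with $n=1$, and (7) yield

$$\mathbb E\,\psi(y-Z)^q\le C\bar\varphi(B)^{q/q'}\le C\varphi(y)^{(1-\varepsilon)q/q'}.$$

This is (11) with $s=(q/q')\big(\rho^2+\varepsilon/(q-1)\big)$. Take $\varepsilon=(q-1)^2$ and let $q\downarrow1$. Then $s\to\rho^2$, and Lemma 7.3 proves the first claim.

For the second, take a half-space of probability $n^{-\kappa}$ in the linear model. By (9), the ratio tends in probability to $1/2$ if $\kappa=1/\rho^2$, and to $0$ if $\kappa>1/\rho^2$. □

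*Proof of Theorem 5.2.* We verify (11) with $q=2$. Since $F_y\le\psi(0)/\varphi(y)$ and $\mathbb EF_y=1$, it always holds with $s=1$.

Now let $\rho^2<1/2$, so that $\lambda<1$. Fix $\mu\in(\lambda,1)$ and put $s:=4\mu/(1+\mu)^2$. Define $r\ge0$ by $\varphi(y)=\psi(0)e^{-r^2/2}$, and let $d:=|y-Z|$. Then $F_y=e^{(r^2-d^2)/2}$.

If $m$ is a median of $|Z|$, then $\varphi(y)\ge\frac12\psi(0)e^{-(|y|+m)^2/2}$. Hence $r\le|y|+C$, and so $r-d\le|Z|+C$. Put $d_0:=r(1-\mu)/(1+\mu)$, which satisfies

$$(r-d_0)/\mu=r+d_0,\qquad r^2-d_0^2=sr^2.$$

On $\{d\ge d_0\}$ we have $F_y^2\le e^{sr^2/2}F_y$. On $[0,d_0]$, the function $x\mapsto r^2-x^2-(r-x)^2/(2\mu)$ has derivative at least $r-x\ge0$, and its value at $d_0$ is $sr^2/2$. So on $\{d<d_0\}$,

$$F_y^2\le e^{sr^2/2}\,e^{(r-d)^2/(2\mu)}\le e^{sr^2/2}\,e^{(|Z|+C)^2/(2\mu)}.$$

The last factor is integrable by (10). Thus $\mathbb EF_y^2\le C\varphi(y)^{-s}$. As $\mu\downarrow\lambda$ we have $s\to4\rho^2(1-\rho^2)$, and Lemma 7.3 proves the first claim.

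For sharpness, let $T<\infty$, $k=1$, $x_0=0$ and $g_t(x)=\alpha x$ for $t\ne T$. Put $\lambda_0:=\min\{\lambda,1\}$. Let $g_T(x)$ be the largest of the numbers $0,1!,2!,\dots$ that does not exceed $\sqrt{\lambda_0/\lambda}\,\alpha|x|$. Assumption 3.3 holds.

Let $z:=j!$ and $j\to\infty$. Since $\alpha X_{T-1}\sim N(0,\lambda)$,

$$\mathbb P\{Z\ge z\}=\exp\{-(1+o(1))z^2/(2\lambda_0)\}.$$

Moreover, $Z<z$ implies $Z\le z/j$.

Put $b_0:=(1+\lambda_0)/(2\lambda_0)\ge1$, so that $\kappa_0=\lambda_0b_0^2$. Given $\kappa>\kappa_0$, choose $b>b_0$ and $\varepsilon\in(0,1)$ with $\lambda_0b^2<(1-\varepsilon)\kappa$. Set

$$B:=[bz,\infty),\qquad n:=\big\lceil e^{(1-\varepsilon)z^2/(2\lambda_0)}\big\rceil.$$

Then

$$\varphi(B)\ge\mathbb P\{Z\ge z\}\,\Phi(-(b-1)z)=\exp\Big\{-\frac{z^2}2\Big(\frac1{\lambda_0}+(b-1)^2+o(1)\Big)\Big\}.$$

Because $b>b_0$, we have $1/\lambda_0+(b-1)^2<b^2$. In particular, $\varphi(B)\ge e^{-b^2z^2/2}\ge n^{-\kappa}$ for large $j$.

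On the other hand, $n\,\mathbb P\{Z\ge z\}\to0$. So with probability tending to one, every draw of $Z$ is at most $z/j$, and then

$$\varphi^n(B)\le\Phi(-(b-1/j)z)=e^{-(b^2+o(1))z^2/2}=o(\varphi(B)).$$

Along this sequence of sample sizes, $\mathbb P\{D_n(\kappa)>1/2\}\to1$. □
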